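# Sharp Restricted Isometry Bounds on the Number of Spurious Local Minima in Nonconvex Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spurious local minima first appear in nonconvex matrix recovery when the restricted isometry (RIP) constant $\delta$ passes $1/2$. We ask how many well-separated ones can coexist beyond that point, and find a second sharp threshold. For every rank, under RIP of sufficiently large constant order, their number is bounded independently of the dimension $n$ if and only if $\delta<2\sqrt2/3$. If the isometry inequality holds for all matrices, the number remains polynomial in $n$ for every $\delta<1$. In contrast, RIP of order two with $\delta=7/13$ already permits exponentially many in the rank-1 problem. The polynomial bound comes from a differential inequality for the von Neumann entropy of a Gaussian kernel matrix built on the critical points.

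## 1 Introduction

Let $M^\star\succeq0$ be an $n\times n$ matrix of rank at most $r\le n$, scaled so that $\|M^\star\|_F=1$, and let $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ be linear. *Nonconvex matrix recovery* estimates $M^\star$ from $\mathcal A(M^\star)$ by running local search on
$$\underset{X\in\mathbb R^{n\times r}}{\text{minimize}}\quad f(X)=\tfrac12\|\mathcal A(XX^T-M^\star)\|^2. \tag{1}$$
The search can stall at a *spurious second-order critical point*, where $\nabla f(X)=0$ and $\nabla^2f(X)\succeq0$ but $XX^T\ne M^\star$. The usual hypothesis for excluding such points is the following.

**Definition 1 (Restricted isometry property).** The map $\mathcal A$ satisfies $(\delta,k)$-RIP, with $0\le\delta<1$, if
$$(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|_F^2\qquad\text{whenever }\operatorname{rank}(M)\le k.$$
We call $k$ the *order*, and speak of *full order* when $k\ge n$. We write $\kappa=(1+\delta)/(1-\delta)$.

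**Theorem 2 (Zhang, Sojoudi and Lavaei, 2019; Zhang, 2021).**

- *Under $(\delta,2r)$-RIP with $\delta<1/2$, problem (1) has no spurious second-order critical point. For $r<n$, counterexamples exist at $\delta=1/2$.*
- *For fixed $X$ and $M^\star$, the least $\delta$ at which some operator makes $X$ a spurious second-order critical point is the same for order $2r$ as for full order.*

The second statement is the exact convex reformulation of Zhang, Sojoudi and Lavaei. They used it to prove the first statement for $r=1$, and Zhang extended that to all ranks. It says that a *single* spurious point cannot distinguish RIP from ordinary good conditioning.

This leaves open what the constant $\delta$ controls once it exceeds $1/2$. A counterexample might contain a handful of traps, or exponentially many. In this paper, we show that $\delta$ continues to govern their number on the whole interval $[1/2,1)$. We also show that the two notions of isometry, which are equivalent for one point, are exponentially far apart for many.

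## 2 Main Results

Spurious local minima can form a continuum, even modulo rotations of $X$ (see Section 6.2). We therefore count them at a resolution $0<\epsilon\le1$. Let $N_\epsilon$ be the largest number of spurious second-order critical points $X_1,X_2,\dots$ of (1) such that
$$\|X_iX_i^T-X_jX_j^T\|_F\ge\epsilon\qquad\text{for all }i\ne j.$$
A volume argument gives $N_\epsilon\le e^{O(nr)}$ for fixed $\delta$ and $\epsilon$. Throughout, $C$ denotes an absolute constant that may change from line to line, and
$$\delta_1=2\sqrt2/3\approx0.943,\qquad\text{corresponding to }\kappa=17+12\sqrt2 .$$

**Theorem 3 (Sharp threshold for a dimension-free count).**

- *Let $\delta<\delta_1$ and $\theta=1-\delta/\delta_1$. If $\mathcal A$ satisfies $(\delta,k)$-RIP with $k\ge Cr/(\theta\epsilon)^2$, then in every dimension $n$,*
$$N_\epsilon\le\exp\big[(2r/(\theta\epsilon))^{C}\big].$$
- *Let $\delta_1\le\delta<1$ and $n\ge r+2$. There is an instance satisfying $(\delta,n)$-RIP with $N_\epsilon\ge n-r-1$ at $\epsilon=1/(6\sqrt r)$. If $\delta>\delta_1$, the points counted are local minima.*

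The order required in the first part does not depend on $n$, so it is compatible with $m=O(n)$ measurements. Past the threshold, the count is unbounded. For well-conditioned operators, however, it never becomes exponential.

**Theorem 4 (Polynomial count for every condition number).**

- *Let $\mathcal A$ satisfy $(\delta,n)$-RIP with any $\delta<1$, and let $\gamma=\max\{\epsilon,\lambda_r(M^\star)\}$. Then*
$$N_\epsilon\le(2\kappa n/\epsilon)^{C\kappa^4r^2/\gamma^2}.$$
*In particular, $N_\epsilon\le(2\kappa n/\epsilon)^{C\kappa^4}$ when $r=1$.*
- *For $\delta_1<\delta<1$ and all large $n$, there is an instance satisfying $(\delta,n)$-RIP with at least $c\,n^{\kappa/54}$ spurious local minima separated by $1/(6\sqrt r)$. Here $c>0$ depends only on $\delta$ and $r$.*

Together with Theorem 2, these results give the growth type at every $\delta$.

**Corollary 5.** *Fix $r$, $\delta$ and $\epsilon\le1/(6\sqrt r)$. As $n\to\infty$, the maximum of $N_\epsilon$ over instances satisfying $(\delta,n)$-RIP is*
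$$0\ \text{ if }\delta<\tfrac12,\qquad \Theta(1)\ \text{ if }\tfrac12\le\delta<\tfrac{2\sqrt2}3,\qquad n^{\Theta(1)}\ \text{ if }\tfrac{2\sqrt2}3\le\delta<1 .$$

In view of Theorem 2, one might expect the same behavior at order $2r$. This fails only slightly above $1/2$.

**Theorem 6 (Exponential count at order two).** *For $r=1$ and every $n\ge3$, there is an instance satisfying $(7/13,2)$-RIP with at least $2^{n-1}$ strict spurious local minima and with $N_{1/2}\ge\frac12e^{(n-1)/18}$.*

## 3 Related work

### 3.1 Thresholds for the first spurious point

Bhojanapalli et al. (2016) proved that a small RIP constant excludes spurious local minima, and Zhang et al. (2018) found the counterexample at $1/2$. Later work treats overparameterization (Zhang, 2021, 2022), nuclear-norm penalties (McRae and Zhang, 2026) and measurements without RIP (McRae, 2026). These results decide whether bad points exist, or bound their distance to the ground truth. For $\delta>1/2$ and $\operatorname{rank}(M^\star)=r$, we know of no earlier worst-case bound on their number that is subexponential in $n$.

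### 3.2 Instances with many critical points

Algebraic counts such as the generic Euclidean distance degree (Draisma et al., 2016) are exponential in $n$ and do not see the condition number. Arjevani et al. (2025) exhibit quadratic losses with exponentially many critical points. Yalçın et al. (2022) construct matrix completion instances with exponentially many spurious local minima. Giving the unobserved entries a sufficiently small weight turns these into RIP instances, as in Ma et al. (2023).

Such weighted operators have full order, so Theorem 4 applies to them. In rank one, it shows that $e^{\Omega(n)}$ separated minima force $\kappa=\Omega((n/\log n)^{1/4})$. Theorem 6 attains an exponential count at a fixed constant by using the rank restriction in RIP.

### 3.3 Origins of the techniques

Section 5 uses an energy increment in the style of the weak regularity lemma of Frieze and Kannan (1999). The entropy of kernel matrices is studied by Bach (2023), among others. Lemma 13 is a noncommutative Bochner inequality of the kind developed by Carlen and Maas (2017) and Wirth and Zhang (2021), and we include a proof of the form we need. Wirth and Zhang deduce concavity of entropy power, with the number of coordinates playing the role of dimension. The new step in Section 7 is to use the critical point equations to replace that dimension by a quantity independent of $n$.

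## 4 Preliminaries

### 4.1 Notation

We write $\mathbb S^n$ for the real symmetric matrices, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\sigma_r,\lambda_r$ for the $r$-th largest singular value and eigenvalue. Projectors are orthogonal. Define $\mathcal H:\mathbb S^n\to\mathbb S^n$ by $\langle\mathcal HM,M'\rangle=\langle\mathcal A(M),\mathcal A(M')\rangle$, and put $S(X)=\mathcal H(XX^T-M^\star)$. Then
$$\nabla f(X)=2S(X)X,\qquad\nabla^2f(X)[V,V]=2\langle S(X),VV^T\rangle+\|\mathcal A(XV^T+VX^T)\|^2 .$$

### 4.2 Bounds at a critical point

The following estimates are standard; compare Ha et al. (2020).

**Lemma 7.** *Assume $(\delta,2r)$-RIP and $\nabla f(X)=0$. Put $M=XX^T$ and $E=M-M^\star$. Then $\|M\|_F\le\sqrt\kappa$, and under full order also $\|S(X)\|_F\le1+\delta$. If $\nabla^2f(X)\succeq0$, then $\|E\|_F\le\kappa\sqrt r\,\sigma_r(X)^2$.*

*Proof.* Write $S=S(X)$. From $SX=0$ we get $\langle\mathcal A(E),\mathcal A(M)\rangle=0$. Hence $\|\mathcal A(M)\|^2+\|\mathcal A(E)\|^2=\|\mathcal A(M^\star)\|^2\le1+\delta$, which gives the first two claims.

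Let $\Pi$ project onto $\operatorname{range}(X)^\perp$, so that $S=\Pi S\Pi$. Test the Hessian with $V=yv^T$, where $y=\Pi y$ and $v$ is a bottom right singular vector of $X$. This gives $S\succeq-(1+\delta)\sigma_r(X)^2\Pi$. Therefore
$$(1-\delta)\|E\|_F^2\le\langle S,E\rangle=-\langle S,M^\star\rangle\le(1+\delta)\sigma_r(X)^2\operatorname{tr}(\Pi M^\star\Pi).$$
The matrix $\Pi M^\star\Pi=-\Pi E\Pi$ has rank at most $r$, so its trace is at most $\sqrt r\|E\|_F$. ∎

## 5 Main idea: Below $2\sqrt2/3$, part of a critical point reveals the rest

Suppose that we know only the projection $PX$ of a critical point. Shrinking the unknown part $(I-P)X$ leaves $f$ unchanged to first order. This motion scales the off-diagonal block of $XX^T$ at rate one, and the unknown diagonal block at rate two. The number $2\sqrt2/3$ is the Kantorovich constant of these two rates.

**Lemma 8 (Angle bound).** *Assume $(\delta,2r)$-RIP with $\theta=1-\delta/\delta_1>0$. For $M=XX^T$ and a projector $P$, put*
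$$\Delta=M-PMP,\qquad V=(I-P)M+M(I-P).$$
*Then $\operatorname{rank}(V)\le2r$, $\|V\|_F\le2\|\Delta\|_F$, and $\langle\mathcal H\Delta,V\rangle\ge\theta\|\Delta\|_F^2$.*

*Proof.* Let $\Delta_2=(I-P)M(I-P)$ and $\Delta_1=\Delta-\Delta_2$. These are orthogonal, and $V=\Delta_1+2\Delta_2$. Every matrix in their span has range inside that of $[PX,(I-P)X]$, and so has rank at most $2r$. With $a=\|\Delta_1\|_F$ and $b=\|\Delta_2\|_F$, RIP on this span gives
$$\langle\mathcal H\Delta,V\rangle\ge a^2+2b^2-\delta\sqrt{(a^2+b^2)(a^2+4b^2)} .$$
Finally, $(a^2+b^2)(a^2+4b^2)=(a^2+2b^2)^2+a^2b^2\le\frac98(a^2+2b^2)^2$. ∎

At a critical point, this positive term must be cancelled by $\mathcal H(PMP-M^\star)$, which depends only on the known part. That matrix has few large eigenvalues, so its leading eigenvectors must capture more of $X$.

To make this precise, assume the hypotheses of the first part of Theorem 3, and set
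$$\eta=\frac{\theta\epsilon}{80\sqrt r},\qquad q=\lceil196/\eta^2\rceil .$$
We take the constant in the theorem large enough that $k\ge q$. Note that $q\ge2r$. Since $\kappa<36$, every critical point has $\|XX^T\|_F\le6$.

For each projector $P$, fix an $\eta$-net $\mathcal N(P)$ inside the set of rank-at-most-$r$ matrices $\tilde M=P\tilde MP\succeq0$ with $\|\tilde M\|_F\le6$. We may take
$$|\mathcal N(P)|\le(1+12/\eta)^{(\operatorname{rank}P)^2}.$$
For $\tilde M\in\mathcal N(P)$, put $\tilde S=\mathcal H(\tilde M-M^\star)$. By RIP and Cauchy–Schwarz,
$$|\langle\tilde S,W\rangle|\le14\|W\|_F\qquad\text{for }W\in\mathbb S^n\text{ with }\operatorname{rank}(W)\le q. \tag{2}$$
Taking $W$ to be a spectral truncation of $\tilde S$ shows that fewer than $q$ eigenvalues of $\tilde S$ exceed $\eta$ in modulus. Let $P'$ project onto the span of their eigenvectors and $\operatorname{range}(P)$. We call $P'$ the *child* of $P$ associated with $\tilde M$.

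**Lemma 9 (Increment).** *Let $\nabla f(X)=0$, $M=XX^T$, and $e(P)=\|M-PMP\|_F$. If $e(P)\ge\epsilon/4$, then $P$ has a child $P'$ with*
$$e(P')^2\le e(P)^2-(\theta\epsilon^2/896)^2 .$$

*Proof.* Choose $\tilde M\in\mathcal N(P)$ within $\eta$ of $PMP$, and let $P'$ be the associated child. Write $e=e(P)$ and $e'=e(P')$, and take $\Delta,V$ from Lemma 8. We have $\langle S(X),V\rangle=0$ and
$$S(X)=\mathcal H\Delta+\tilde S+\mathcal H(PMP-\tilde M).$$
Hence $\theta e^2\le|\langle\tilde S,V\rangle|+2\eta\|V\|_F$. Now split
$$\langle\tilde S,V\rangle=\langle\tilde S,P'VP'\rangle+\langle\tilde S-P'\tilde SP',V\rangle .$$
The matrix $\tilde S-P'\tilde SP'$ has spectral norm at most $2\eta$, so the second term is at most $2\eta\sqrt{2r}\|V\|_F$ in modulus. For the first term, put $M'=P'MP'$. Then $P'VP'=(I-P)M'+M'(I-P)$, and so
$$\|P'VP'\|_F\le2\|M'-PMP\|_F=2\sqrt{e^2-e'^2}.$$
Using (2) and $\|V\|_F\le2e$, we obtain
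$$\theta e^2\le28\sqrt{e^2-e'^2}+10\sqrt r\,\eta e .$$
The last term is at most $\theta e^2/2$. Thus $\sqrt{e^2-e'^2}\ge\theta e^2/56\ge\theta\epsilon^2/896$. ∎

*Proof of the first part of Theorem 3.* Grow the tree of children from $P=0$ to depth $j=\lceil36\cdot896^2/(\theta\epsilon^2)^2\rceil$. The tree does not depend on any particular critical point. Its projectors have rank at most $jq$, so its nets contain at most
$$(j+1)(1+12/\eta)^{(j+1)(jq)^2}\le\exp[(2r/(\theta\epsilon))^C]$$
matrices in total.

Every critical point has $e(0)^2\le36$. By Lemma 9, it has $e(P)\le\epsilon/4$ at some node of the tree. Then $XX^T$ lies within $\epsilon/4+\eta<\epsilon/2$ of a matrix in $\mathcal N(P)$. Two points separated by $\epsilon$ cannot share such a matrix. ∎

## 6 Counterexamples with many spurious local minima

### 6.1 Full order with $\delta\ge2\sqrt2/3$

We make Lemma 8 tight in $n-2$ directions at once.

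**Example 10.** Let $r=1$, $M^\star=e_1e_1^T$ and $\delta_1\le\delta<1$. Choose $\mathcal A$ so that, for $E\in\mathbb S^n$,
$$\begin{aligned}\|\mathcal A(E)\|^2={}&E_{11}^2+2\delta E_{11}E_{22}+E_{22}^2+2(1+\delta)\sum_{j\ge2}E_{1j}^2\\&+\sum_{i\ge3}\big(2E_{2i}^2-2\sqrt2\,\delta E_{2i}E_{ii}+E_{ii}^2\big)+(1-\delta)\sum_{i,j\ge3,\ i\ne j}E_{ij}^2 .\end{aligned}$$
Extend this form to $\mathbb R^{n\times n}$ by adding the squared norm of the skew part. Its eigenvalues are $1$ and $1\pm\delta$, so $(\delta,n)$-RIP holds.

Let $s=1$, or let $s\ge2$ satisfy $9(s+1)(1-\delta)<1$. Then every $s$-element set $\Omega\subseteq\{3,\dots,n\}$ yields a spurious second-order critical point $x_\Omega$, which is a strict local minimum if $\delta>\delta_1$. Moreover,
$$|\Omega\cap\Omega'|\le s/2\quad\Longrightarrow\quad\|x_\Omega x_\Omega^T-x_{\Omega'}x_{\Omega'}^T\|_F\ge1/2 .$$

*Proof of correctness for Example 10.* Use the coordinates $x=(\zeta,\alpha,\alpha w)$ with $\alpha>0$ and $w=(w_3,\dots,w_n)$. Then
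$$2f=1-2\delta\alpha^2+\alpha^4(1+g(w))+2\zeta^2\big[\delta\alpha^2+(1+\delta)\alpha^2(1+\|w\|^2)-1\big]+\zeta^4,$$
where
$$g(w)=2\|w\|^2-2\sqrt2\,\delta\sum_iw_i^3+\delta\sum_iw_i^4+(1-\delta)\|w\|^4\ge0 .$$

Let $\nabla g(w)=0$. Eliminating the cubic term by means of $w^T\nabla g(w)=0$ gives $g(w)\le\frac23\|w\|^2$. The point with $\zeta=0$ and $\alpha^2=\delta/(1+g(w))$ is then critical for $f$. The bracket above is at least $\delta(1+\delta)-1>0$ there. The Hessian of $2f$ in $(\zeta,\alpha,w)$ is block diagonal, with two positive scalar blocks and the block $\alpha^4\nabla^2g(w)$. It therefore suffices to study $g$.

Take $w=\tau\mathbf 1_\Omega$ with $\tau>0$. It is critical for $g$ when
$$p(\tau):=2-3\sqrt2\,\delta\tau+2(\delta+(1-\delta)s)\tau^2=0 .$$
In that case $\nabla^2g(w)=D+8(1-\delta)ww^T$, where $D$ is diagonal. Its entries are at least $4$ off $\Omega$, and equal $2\delta\tau(4\tau-3\sqrt2)$ on $\Omega$. We choose $\tau$ to be the larger root of $p$.

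- If $s=1$, then $p(1)=4-3\sqrt2\,\delta\le0$, so this root is real and $\tau\ge1$. The Hessian is diagonal, and its entry on $\Omega$ is $2\tau p'(\tau)$. This is nonnegative, and positive if $\delta>\delta_1$.
- If $s\ge2$, then $p(3\sqrt2/4)=\frac94[(s+1)(1-\delta)-\frac19]<0$. Hence $\tau>3\sqrt2/4$ and $D\succ0$.

In both cases $\|w\|\ge1$, so $\alpha^2\|w\|^2\ge3\delta/5>1/2$. The entries of $x_\Omega x_\Omega^T$ on $\Omega\times\Omega$ therefore exceed $1/(2s)$, and its other entries with $i,j\ge3$ vanish. If $|\Omega\cap\Omega'|\le s/2$, then $\Omega\times\Omega$ and $\Omega'\times\Omega'$ differ in at least $s^2$ positions. This proves the separation. ∎

*Proof of the second parts of Theorems 3 and 4.* First let $r=1$. Taking $s=1$ gives $n-2$ separated points.

For Theorem 4, take the largest admissible $s$, so that $s+2\ge1/(9(1-\delta))$. Put $j=\lfloor s/2\rfloor+1$. An $s$-element set meets at most $\binom sj\binom{n-2-j}{s-j}$ such sets in $j$ or more elements. A greedy choice therefore gives at least $\binom{n-2}j/\binom sj^2$ separated local minima. The exponent satisfies $j\ge(s+2)/3\ge\kappa/54$.

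For $r>1$, place Example 10 in the trailing block of size $n-r+1$, and call its objective $f_1$. Measure all other entries isometrically, and let the ground truth be $\operatorname{diag}(3I_{r-1},e_1e_1^T)$. Near $X_\Omega=\operatorname{diag}(\sqrt3I_{r-1},x_\Omega)$, a Schur complement gives
$$XX^T=\begin{bmatrix}A&AB^T\\BA&BAB^T+yy^T\end{bmatrix},$$
where $(A,B,y)$ depends smoothly on $X$ and equals $(3I,0,x_\Omega)$ at $X_\Omega$. By convexity of the loss in the matrix variable,
$$f(X)\ge\|BA\|_F^2+f_1(y)+\langle S(y),BAB^T\rangle ,$$
with $S$ taken in the rank-1 instance. Near $X_\Omega$ we have $A\succeq2I$, and $\|S(y)\|_F\le2$ by Lemma 7. Hence $f(X)\ge f_1(y(X))$, with equality at $X_\Omega$.

Both local minimality and second-order criticality thus pass from $x_\Omega$ to $X_\Omega$. Normalizing the ground truth divides distances by at most $3\sqrt r$. ∎

### 6.2 Order two with $\delta=7/13$

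The trace has norm $\sqrt n$ as a functional on all matrices, but only $\sqrt2$ on matrices of rank two. An operator of order two can exploit this.

**Example 11.** Partition $M=\begin{bmatrix}a&c^T\\b&W\end{bmatrix}\in\mathbb R^{n\times n}$ with $a$ scalar, and define
$$Q(M)=\tfrac18(2a+\operatorname{tr}W)^2+\|b\|^2+\|c\|^2+0.49\|W\|_F^2+0.004\sum_iW_{ii}^2 .$$
Let $M^\star=e_1e_1^T$, and choose $\mathcal A$ with $\|\mathcal A(M)\|^2=\frac{20}{13}Q(M)$.

*Proof of Theorem 6.* Let $\operatorname{rank}(M)\le2$. To establish RIP, we show that $0.3\|M\|_F^2\le Q(M)\le\|M\|_F^2$. The upper bound follows from $(2a+\operatorname{tr}W)^2\le8a^2+4\|W\|_F^2$.

For the lower bound, let $\sigma_1\ge\sigma_2$ be the two largest singular values of $W$. If $a\neq0$, then $W-bc^T/a$ has rank at most one. Hence $|a|\sigma_2\le\|b\|\|c\|$ in every case. Let $u$ be the point of $[-\sigma_1,\sigma_1]$ nearest to $\operatorname{tr}W$. Then $|\operatorname{tr}W-u|\le\sigma_2$ and $|u|\le\min\{|\operatorname{tr}W|,\|W\|_F\}$. Therefore
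$$Q(M)-0.3\|M\|_F^2\ge\big(0.2a^2+0.5au+0.315u^2\big)+\big(0.7\|b\|^2+0.7\|c\|^2-0.5\|b\|\|c\|\big).$$
Both brackets are nonnegative, the first because $0.5^2<4(0.2)(0.315)$.

Next write $x=(\zeta,y)$, $v=\|y\|^2$ and $\beta=0.615+0.004/(n-1)<0.625$. Then
$$Q(xx^T-M^\star)=\tfrac12-\tfrac v2+\beta v^2+\zeta^2\big(\tfrac52v-1\big)+\tfrac12\zeta^4+0.004\Big(\sum_iy_i^4-\frac{v^2}{n-1}\Big).$$
The first three terms are uniquely minimized at $v_0=1/(4\beta)>2/5$, where the coefficient of $\zeta^2$ is positive. The last term is nonnegative, and vanishes exactly when all $|y_i|$ are equal. Thus every $(0,y)$ with $y\in\sqrt{v_0/(n-1)}\,\{\pm1\}^{n-1}$ is a strict spurious local minimum.

If two sign vectors have normalized correlation at most $1/3$ in modulus, the corresponding matrices are at distance at least $\frac43v_0>\frac12$. By Hoeffding's inequality, each sign vector violates this condition with at most a fraction $2e^{-(n-1)/18}$ of all sign vectors. A greedy choice completes the proof. ∎

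If the last term of $Q$ is deleted, the form remains positive definite and the spurious local minima fill a sphere. This is why a resolution $\epsilon$ is needed in the count.

## 7 Polynomial upper bound for every $\delta<1$

Above $\delta_1$, Lemma 8 fails, so we study all the critical points together. We place a Gaussian kernel on them and follow the entropy of the kernel matrix as the bandwidth shrinks. The entropy must rise by about $\frac12\log N$ before $N$ separated points are resolved. We will show that criticality forces its growth rate to decay quickly.

Let $y_1,\dots,y_N\in\mathbb R^p$ have a common squared norm $R>0$, and put $d_{ij}=y_i-y_j$. For $t\ge0$, define
$$K_t=\big[e^{-t\|d_{ij}\|^2}\big]_{i,j=1}^N,\qquad\rho=\frac{K_t+I}{2N},\qquad G=\log\rho,\qquad h(t)=-\operatorname{tr}(\rho G),\qquad J(t)=-h''(t).$$
Here $\log$ is the matrix logarithm. The matrix $\rho$ has trace one and eigenvalues $\lambda_k\in[1/(2N),1]$. For an array $P_{ij}$, define
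$$\mathcal E(P_{ij})=\sum_{i,j}\rho_{ij}G_{ij}P_{ij}.$$
Since $\dot\rho_{ij}=-\|d_{ij}\|^2\rho_{ij}$, we have $h'=\mathcal E(\|d_{ij}\|^2)$.

### 7.1 Technical lemmas

The weights $\rho_{ij}G_{ij}$ can have either sign. Nevertheless, $\mathcal E$ is nonnegative on squared Euclidean distances.

**Lemma 12.** *For any vectors $u_i,v_i$ in a Euclidean space,*
$$\mathcal E(\|u_i-u_j\|^2)\ge0,\qquad|\mathcal E(\langle u_i-u_j,v_i-v_j\rangle)|\le4\log(2N)\max_i\|u_i\|\max_i\|v_i\| .$$

*Proof.* For scalars $u_i$, let $U=\operatorname{diag}(u_i)$, and let $U_{kl}$ be its entries in a real orthonormal eigenbasis of $\rho$. Then
$$\mathcal E((u_i-u_j)^2)=\langle[U,\rho],[U,G]\rangle=\sum_{k,l}U_{kl}^2(\lambda_k-\lambda_l)(\log\lambda_k-\log\lambda_l)\ge0. \tag{3}$$
Summing over coordinates proves the first claim.

For the second, write $\rho_{ij}=\langle w_i,w_j\rangle$, so that $\sum_i\|w_i\|^2=1$. For any vectors $a_i,b_j$,
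$$|\mathcal E(\langle a_i,b_j\rangle)|=\Big|\sum_{i,j}G_{ij}\langle w_i\otimes a_i,w_j\otimes b_j\rangle\Big|\le\log(2N)\max_i\|a_i\|\max_j\|b_j\| .$$
Each of the four terms in $\langle u_i-u_j,v_i-v_j\rangle$ has this form. For the term $\langle u_i,v_i\rangle$, take the scalars $a_i=\langle u_i,v_i\rangle$ and $b_j=1$. ∎

For $a=1,\dots,p$, define $\partial_a$ on Hermitian $N\times N$ matrices by $(\partial_aA)_{ij}=\sqrt{-1}\,(d_{ij})_aA_{ij}$. This is $\sqrt{-1}$ times the commutator with a real diagonal matrix. The $\partial_a$ therefore commute, are skew-adjoint for the trace inner product, and generate unitary conjugations. Moreover, $\dot\rho=\sum_b\partial_b^2\rho$. Define
$$\langle A,B\rangle_\rho=\int_0^1\operatorname{tr}(A\rho^sB\rho^{1-s})\,ds=\sum_{k,l}m_{kl}\overline{A_{kl}}B_{kl},\qquad m_{kl}=\frac{\lambda_k-\lambda_l}{\log\lambda_k-\log\lambda_l},$$
where entries are taken in the eigenbasis of $\rho$, and $m_{kl}=\lambda_k$ if $\lambda_k=\lambda_l$. In that basis one reads off the chain rule
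$$\operatorname{tr}(B\,\partial_a\rho)=\langle B,\partial_aG\rangle_\rho. \tag{4}$$
We use the concavity theorem of Lieb (1973): for Hermitian $A$ and $s\in[0,1]$, the map $\rho\mapsto\operatorname{tr}(A\rho^sA\rho^{1-s})$ is concave on positive definite matrices.

**Lemma 13 (Bochner inequality).** *We have $J\ge2\sum_{a,b}\langle\partial_a\partial_bG,\partial_a\partial_bG\rangle_\rho$. In particular, $h$ is concave.*

*Proof.* Put $\Phi(\rho,A)=\langle A,A\rangle_\rho$, and let $D\Phi$ and $D^2\Phi$ denote its derivatives in $\rho$. We have $h'=\sum_aI_a$ with $I_a=\operatorname{tr}(\partial_aG\,\partial_a\rho)$. By (4),
$$I_a=2\operatorname{tr}(A\,\partial_a\rho)-\Phi(\rho,A)\qquad\text{at }A=\partial_aG,$$
and the right side is stationary in $A$ at that point. We may therefore differentiate in $t$ with $A$ held fixed. Using (4) again,
$$\dot I_a=\sum_b\Big(2\langle\partial_b^2A,A\rangle_\rho-D\Phi[\partial_b^2\rho]\Big).$$
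Unitary invariance gives $\Phi(e^{z\partial_b}\rho,A)=\Phi(\rho,e^{-z\partial_b}A)$ for real $z$. Differentiating twice at $z=0$,
$$D\Phi[\partial_b^2\rho]+D^2\Phi[\partial_b\rho,\partial_b\rho]=2\langle\partial_b^2A,A\rangle_\rho+2\langle\partial_bA,\partial_bA\rangle_\rho .$$
By Lieb's theorem, $D^2\Phi\le0$. Hence $\dot I_a\le-2\sum_b\langle\partial_bA,\partial_bA\rangle_\rho$, and we sum over $a$. ∎

The next estimate does not involve the dimension $p$.

**Lemma 14.** *For any $Q_1,\dots,Q_N\in\mathbb S^p$,*
$$\big|\mathcal E\big(d_{ij}^T(Q_i+Q_j)d_{ij}\big)\big|^2\le\frac J2\Big(\mathcal E(\|Q_i-Q_j\|_F^2)+4\max_i\|Q_i\|_F^2\Big).$$

*Proof.* Let $Q^{ab}$ be the diagonal $N\times N$ matrix with entries $(Q_i)_{ab}$. The quantity inside the modulus equals
$$-\sum_{a,b}\langle Q^{ab}\rho+\rho Q^{ab},\partial_a\partial_bG\rangle=-\sum_{a,b}\sum_{k,l}(\lambda_k+\lambda_l)Q^{ab}_{kl}(\partial_a\partial_bG)_{kl}.$$
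By Cauchy–Schwarz and Lemma 13, its square is at most
$$\frac J2\sum_{a,b}\sum_{k,l}\frac{(\lambda_k+\lambda_l)^2}{m_{kl}}(Q^{ab}_{kl})^2.$$
Since $m_{kl}\ge\sqrt{\lambda_k\lambda_l}$,
$$\frac{(\lambda_k+\lambda_l)^2}{m_{kl}}=\frac{(\lambda_k-\lambda_l)^2+4\lambda_k\lambda_l}{m_{kl}}\le(\lambda_k-\lambda_l)(\log\lambda_k-\log\lambda_l)+2(\lambda_k+\lambda_l).$$
By (3), the first term contributes $\mathcal E(\|Q_i-Q_j\|_F^2)$ to the sum. The second contributes $4\sum_i\rho_{ii}\|Q_i\|_F^2$. ∎

**Lemma 15 (Endpoints).** *Let $B=2+R(1+\log p)$. Then $h'(1)\le B$. If $T\ge1$ and $T\|d_{ij}\|^2\ge\log N$ for all $i\ne j$, then*
$$h(T)-h(1)\ge\tfrac12\log N-B-1 .$$

*Proof.* Recall that the von Neumann entropy of a mixture is at least the average entropy of its components. It exceeds that average by at most the Shannon entropy of the weights. In particular, $h(0)\ge\frac12\log N$.

We have $(K_1)_{ij}=\sum_{k\ge0}\pi_k(\langle y_i,y_j\rangle/R)^k$, where $\pi$ is the Poisson distribution of mean $2R$. This writes $K_1/N$ as a mixture of positive semidefinite matrices of trace one, the $k$-th having rank at most $p^k$. Comparison with the geometric distribution $(1-e^{-1})e^{-k}$ shows that $\pi$ has entropy at most $1+2R$. Hence $K_1/N$ has entropy at most $1+2R(1+\log p)$, and $h(1)\le\frac12\log N+B$. By concavity, $h'(1)\le h(1)-h(0)\le B$.

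Finally, the row sums of $K_T$ are at most $2$. The eigenvalues of $\rho$ at time $T$ are thus at most $3/(2N)$, and $h(T)\ge\log N-1$. ∎

### 7.2 Proof of the first part of Theorem 4

Rescale $\mathcal A$ so that $I\preceq\mathcal H\preceq\kappa I$. This does not change the critical points, and Lemma 7 now gives $\|S(X)\|_F\le\kappa$ at each of them.

Take an $\epsilon$-separated family of second-order critical points. At most one has $\|XX^T-M^\star\|_F<\epsilon/2$. Discard it, and call the rest $X_1,\dots,X_{N_0}$. We may assume $N_0\ge2$. By Lemma 7 and Weyl's inequality, both $\epsilon$ and $\lambda_r(M^\star)$ are at most $2\kappa\sqrt r\,\sigma_r(X_i)^2$. Hence
$$\sigma_r(X_i)^2\ge\mu:=\frac\gamma{2\kappa\sqrt r}.$$
Set
$$\ell=\log(2N_0),\qquad T=\frac{16\kappa\ell}{\epsilon^2},\qquad\nu=\frac{\mu}{24\kappa^2r\ell T}.$$

**Step 1: Equalize the singular values.** After right multiplication by orthogonal matrices, $X_i=U_i\Sigma_i$, where $U_i^TU_i=I$ and $\Sigma_i$ is diagonal with entries in $[\sqrt\mu,\kappa^{1/4}]$. By pigeonholing and renumbering, there is
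$$N\ge N_0\big(\nu/(2\kappa)\big)^r \tag{5}$$
such that $\Sigma_1,\dots,\Sigma_N$ agree entrywise to within $\nu$. For $i\le N$, put
$$Y_i=U_i\Sigma_1,\qquad M_i=Y_iY_i^T,\qquad S_i=S(Y_i),\qquad g_i=S_iY_i .$$
All the $Y_i$ have the same Gram matrix $Y_i^TY_i=\Lambda=\Sigma_1^2\succeq\mu I$. Also $\|M_i\|_F\le\sqrt\kappa$ and $R=\operatorname{tr}\Lambda\le\sqrt{\kappa r}$.

We have $\|Y_i-X_i\|_F\le\sqrt r\nu$ and $\|M_i-X_iX_i^T\|_F\le2\kappa^{1/4}\sqrt r\nu\le\epsilon/(4\kappa)$. Together with $S(X_i)X_i=0$, these give
$$\|S_i\|_F\le2\kappa,\qquad\|g_i\|_F\le3\kappa^{3/2}\sqrt r\,\nu,\qquad\|M_i-M_j\|_F\ge\epsilon/2\quad(i\ne j).$$
Since $\|M_i-M_j\|_F\le2\kappa^{1/4}\|Y_i-Y_j\|_F$, it follows that $T\|Y_i-Y_j\|_F^2\ge\ell\ge\log N$. We apply Section 7.1 to $y_i=\operatorname{vec}(Y_i)$, with $p=nr$.

**Step 2: A two-point identity.** Fix $i,j$, and write $D=Y_i-Y_j$ and $\Delta=M_i-M_j$. Then
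$$\Delta=Y_iD^T+DY_i^T-DD^T=Y_jD^T+DY_j^T+DD^T .$$
For any symmetric $Z_i,Z_j$, it follows that
$$\langle Z_i-Z_j,\Delta\rangle=2\langle Z_iY_i-Z_jY_j,D\rangle-\langle Z_i+Z_j,DD^T\rangle .$$
Take $Z_i=S_i-M_i$, and let $\mathcal H_0=\mathcal H-I\succeq0$. Then $Z_i-Z_j=\mathcal H_0\Delta$, $Z_iY_i=g_i-Y_i\Lambda$, and $\|Z_i\|_F\le3\kappa$. The identity becomes
$$\langle\mathcal H_0\Delta,\Delta\rangle+2\langle D\Lambda,D\rangle=-\langle Z_i+Z_j,DD^T\rangle+2\langle g_i-g_j,D\rangle. \tag{6}$$

**Step 3: A differential inequality.** We apply $\mathcal E$ to (6). Put $\xi=\mathcal E(\langle\mathcal H_0\Delta,\Delta\rangle)$. The operators $\mathcal H_0$, $\kappa\mathcal H_0-\mathcal H_0^2$ and $\Lambda-\mu I$ are positive semidefinite, so their quadratic forms are squared Euclidean norms. This is the essential use of full order. By Lemma 12,
$$\xi\ge0,\qquad\mathcal E(\|Z_i-Z_j\|_F^2)\le\kappa\xi,\qquad\mathcal E(\langle D\Lambda,D\rangle)\ge\mu h' .$$
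By the same lemma, the last term of (6) contributes at most
$$8\ell\cdot3\kappa^{3/2}\sqrt r\,\nu\cdot(\kappa r)^{1/4}\le\mu/T.$$
For the remaining term, use Lemma 14 with $Q_i=I_r\otimes Z_i$. We obtain
$$\xi+2\mu h'\le\sqrt{\tfrac12rJ(\kappa\xi+36\kappa^2)}+\frac\mu T\le\xi+\frac{\kappa rJ}8+5\kappa\sqrt{rJ}+\frac\mu T .$$
The term $\xi$ cancels. With $L=5\kappa^2r/\gamma$ and $u=h'-1/T$, we conclude that
$$u\le L\sqrt J+\tfrac12L\sqrt r\,J,\qquad J=-u'\ge0. \tag{7}$$

**Step 4: Integrate.** Where $u>0$, we have $L\sqrt J\le u/2+L^2J/(2u)$. Thus (7) gives
$$u\le-L^2(\log u)'-L\sqrt r\,u' .$$
The function $u$ is nonincreasing, and $u(1)\le B$ by Lemma 15. Integrate over the part of $[1,T]$ where $u\ge1/T$. The rest of the interval contributes at most $1$ to $\int u$, and so
$$h(T)-h(1)\le2+L^2\log(BT)+L\sqrt r\,B .$$
Combining this with Lemma 15 and (5),
$$\ell\le C\big(L\sqrt r\,B+L^2\log(BT)+r\log(2\kappa/\nu)\big).$$
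Here $\sqrt r\,B\le CL\log(2n)$. Since $r\le n$ and $\gamma\ge\epsilon$, each of $B$, $T$ and $2\kappa/\nu$ is at most $(2\kappa n\ell/\epsilon)^C$. Therefore
$$\ell\le CL^2\log(2\kappa n\ell/\epsilon).$$
Finally, $CL^2\log\ell\le\ell/2+CL^2\log(2CL^2)$ and $L\le5\kappa^2n/\epsilon$. It follows that $\ell\le CL^2\log(2\kappa n/\epsilon)$. As $N_\epsilon\le N_0+1\le e^\ell$, the proof is complete. ∎

## 8 Conclusions

The isometry constant continues to control the landscape of matrix recovery after spurious local minima appear. For well-conditioned operators, the worst-case number of separated spurious points is zero below $1/2$, bounded below $2\sqrt2/3$, and polynomial in the dimension from there on. Under RIP of order two, it is already exponential at $7/13$.

Two quantities remain undetermined. The worst-case degree of the polynomial is only located between constant multiples of $\kappa$ and $\kappa^4$, and the constant at which order-two RIP first permits unboundedly many separated minima is only located in $[1/2,7/13]$. Our bounds also concern only the number of spurious points, and not the size of their basins of attraction.

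## References

- Y. Arjevani, J. Bruna, J. Kileel, E. Polak and M. Trager. Geometry and optimization of shallow polynomial networks. arXiv:2501.06074, 2025.
- F. Bach. Information theory with kernel methods. *IEEE Trans. Inf. Theory*, 69, 2023.
- S. Bhojanapalli, B. Neyshabur and N. Srebro. Global optimality of local search for low rank matrix recovery. *NeurIPS*, 2016.
- E. Carlen and J. Maas. Gradient flow and entropy inequalities for quantum Markov semigroups with detailed balance. *J. Funct. Anal.*, 273, 2017.
- J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels and R. Thomas. The Euclidean distance degree of an algebraic variety. *Found. Comput. Math.*, 16, 2016.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.
- W. Ha, H. Liu and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*, 30, 2020.
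- E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.*, 11, 1973.
- Z. Ma, I. Molybog, J. Lavaei and S. Sojoudi. Over-parametrization via lifting for low-rank matrix sensing: Conversion of spurious solutions to strict saddle points. arXiv:2302.07828, 2023.
- A. D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.
- A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
- M. Wirth and H. Zhang. Curvature-dimension conditions for symmetric quantum Markov semigroups. arXiv:2105.08303, 2021.
- B. Yalçın, H. Zhang, J. Lavaei and S. Sojoudi. Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods. *AISTATS*, 2022.
- R. Y. Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790, 2021.
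- R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.
- R. Y. Zhang, C. Josz, S. Sojoudi and J. Lavaei. How much restricted isometry is needed in nonconvex matrix recovery? *NeurIPS*, 2018.
- R. Y. Zhang, S. Sojoudi and J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *JMLR*, 20, 2019.
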